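\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Prescribed determinants of Seidel matrices]{Prescribed determinants of Seidel matrices and the exceptions to Ghorbani's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Seidel matrix of a graph with adjacency matrix $A$ is $J-I-2A$. For a graph on $n$ vertices its determinant is congruent to $1-n$ modulo $4$, and modulo $8$ if $n$ is even. Fix $0\leq\alpha<1/2$. Rizzolo proved that for almost all graphs the determinant has absolute value at least $n^{\alpha n}$. We show that, for large $n$, every integer of absolute value at most $n^{\alpha n}$ that satisfies the congruence is nevertheless the determinant for a proportion at least $n^{-Cn}$ of the graphs on $n$ labelled vertices, where $C$ is an absolute constant. We also show that, for large $n$, the congruence is the only restriction on determinants of absolute value at most $n^{n/2}e^{-n/\log n}$.
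\end{abstract}

\maketitle

Let $G$ be a simple graph with $n$ vertices and adjacency matrix $A(G)$. Its Seidel matrix is $S(G)=J-I-2A(G)$, where $J$ has all entries equal to $1$. Thus Seidel matrices are the symmetric matrices with $0$ on the diagonal and $\pm1$ elsewhere. Write $\lambda_1,\dots,\lambda_n$ for the eigenvalues of $S(G)$. Haemers \cite{Haemers} conjectured that $\sum_i|\lambda_i|\geq 2n-2$, which was proved in \cite{Ak}. Earlier, Ghorbani \cite{Ghorbani} had shown that the inequality
\begin{equation}\label{eq gh}
|\det S(G)|\geq n-1
\end{equation}
holds exactly when $\sum_i|\lambda_i|^p\geq (n-1)^p+n-1$ for all $0<p<2$, and had conjectured that almost all graphs satisfy it. Rizzolo \cite{Riz} proved this in a stronger form: if $G_n$ is a uniformly random graph on $\{v_1,\dots,v_n\}$, then
\begin{equation}\label{eq riz}
\lim_{n\to\infty}\P\big(|\det S(G_n)|\geq n^{\alpha n}\big)=1\qquad\text{for every } 0\leq\alpha<1/2 .
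\end{equation}

In this note we limit how far \eqref{eq riz} can be improved, by bounding from below the probability of each value that it excludes. Call an integer $d$ \emph{$n$-admissible} if
\[
d\equiv 1-n \pmod 8\quad (n\text{ even}),\qquad\qquad d\equiv 1-n\pmod 4\quad (n\text{ odd}).
\]
Greaves, Koolen, Munemasa and Sz\"oll\H{o}si \cite[Theorem 3.5 and Corollary 3.6]{GKMS} proved that the determinant of a Seidel matrix of order $n$ is $n$-admissible.

\begin{theorem}\label{thm prob}
There is an absolute constant $C$ with the following property. For every $0\leq\alpha<1/2$ and all sufficiently large $n$, every $n$-admissible $d$ with $|d|\leq n^{\alpha n}$ satisfies
\[
\P(\det S(G_n)=d)\geq n^{-Cn}.
\]
In particular, for all large $n$ the proportion of graphs violating \eqref{eq gh} is at least $n^{-Cn}$.
\end{theorem}

For example, at least $2^{\binom n2-O(n\log n)}$ Seidel matrices of order $n$ are unimodular when $n\equiv0,2\pmod 8$ is large, while there are none for other $n$. Theorem \ref{thm prob} has the correct form: the probabilities sum to at most $1$, so it is false for every $C<1/2$. It follows from a structural statement, which says that the last $O(\log n)$ vertices suffice to dictate the determinant. An \emph{extension} of $G$ is a graph containing $G$ as an induced subgraph.

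\begin{theorem}\label{thm ext}
There is an absolute constant $C'$ for which the following hold.
\begin{enumerate}
\item Fix $0\leq\alpha<1/2$. With probability tending to $1$ as $m\to\infty$, for every $n\geq m+C'\log m$ and every $n$-admissible $d$ with $|d|\leq m^{\alpha m}$, the graph $G_m$ has an extension $H$ of order $n$ with $\det S(H)=d$.
\item If $m\geq2$, $n\geq m+C'\log m$ and $n\equiv1\pmod 4$, then every graph of order $m$ has an extension $H$ of order $n$ with $\det S(H)=0$.
\end{enumerate}
\end{theorem}

For $\alpha>0$ the logarithm in (1) is necessary, since a graph of order $m$ has at most $2^{(n-m)n}$ extensions to a given set of $n$ vertices. Nor does (1) hold for every graph. If $p\equiv1\pmod4$ is prime, the Paley conference matrix of order $m=p+1$ has nullity at least $m/2$ modulo $p$, so at least $m/2$ vertices must be added to make its determinant $\pm1$. At the end of the note we use the same construction to show that, for large $n$, all admissible integers within a factor $e^{-n/\log n}$ of $n^{n/2}$ or smaller in absolute value occur as determinants, in the precise sense of Theorem \ref{thm range}. We also find the least possible absolute value of an eigenvalue of a nonsingular Seidel matrix, up to a factor $e^{o(n)}$.

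The infinite families of exceptions to \eqref{eq gh} given in \cite{Ghorbani} and \cite{ACGNT} are singular, which forces $n\equiv1\pmod4$. For such $n$ every $(n-1)/2$-regular graph has a singular Seidel matrix, and these graphs form a proportion $n^{-n/2}e^{O(n)}$ of all graphs by \cite{MW}. This is better than Theorem \ref{thm prob} when $d=0$. We know of no earlier bound of the form $n^{-Cn}$ for a fixed nonzero $d$, or for the exceptions to \eqref{eq gh} when $n\not\equiv1\pmod4$. The set of determinants has been studied for Seidel matrices of tournaments in \cite{KMPRS}, and for $0/1$ matrices without symmetry by Shah \cite{Shah}, who realized an interval of length $\Omega(2^n/n)$.

The proof has three parts. We first show that a row of polynomially large integers can be simulated by $O(\log m)$ ordinary vertices. Next we use quadratic forms to show that a bounded number of such rows suffice, provided that the nullity of $S(G)$ modulo every prime is small. Finally we verify that condition for random graphs.

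Say that a symmetric integer matrix has \emph{Seidel type} if its off-diagonal entries are odd and its diagonal entries are divisible by $4$. We write $\one$ for an all ones vector and $e_i$ for a standard basis vector.

\begin{lemma}\label{lem sim}
Let $M$ be a matrix of Seidel type of order $m+k$ with leading $m\times m$ block $S(G)$, and suppose that its entries have absolute value at most $2^\ell$, where $\ell\geq1$ is an integer. If $n\equiv m+k\pmod 8$ and $n\geq m+k+8k(\ell+1)$, then $G$ has an extension $H$ of order $n$ with $\det S(H)=\det M$. If $M$ is invertible, we can also require $M^{-1}$ to be a principal submatrix of $S(H)^{-1}$.
\end{lemma}

\begin{proof}
Consider the Seidel matrix and the vector
\[
T=\begin{pmatrix}
0&1&1&1&-1&-1&-1&1\\
1&0&-1&-1&1&-1&-1&1\\
1&-1&0&1&-1&-1&-1&1\\
1&-1&1&0&-1&-1&-1&1\\
-1&1&-1&-1&0&-1&-1&1\\
-1&-1&-1&-1&-1&0&-1&1\\
-1&-1&-1&-1&-1&-1&0&1\\
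1&1&1&1&1&1&1&0
\end{pmatrix},\qquad
\phi=\begin{pmatrix}9\\7\\-5\\-5\\-11\\3\\3\\-1\end{pmatrix}.
\]
The leading $5\times5$ block of $T$ has determinant $-8$, and its Schur complement is $I-\frac38\sigma\sigma^{\top}$ with $\sigma=(1,1,-1)^\top$. Hence $\det T=\det(-T)=1$. Also $T\phi=\one$ and $\one^\top\phi=0$. For even $h$ put $y_h=hTe_8-\one=(h-1,\dots,h-1,-1)^\top$. Then
\begin{equation}\label{eq T}
\one^\top T^{-1}\one=0,\qquad \one^\top T^{-1}y_h=h,\qquad y_h^\top T^{-1}y_h=-2h .
\end{equation}

Given an index $w$ of $M$, a sign $\eta$, and signs $\epsilon_v$ for $v\neq w$, let $Y$ have column $y_h$ in position $w$ and column $\epsilon_v\one$ in each position $v\neq w$. A \emph{move} at $w$ replaces $M$ by
\[
M'=\begin{pmatrix}M+\eta Y^\top T^{-1}Y&Y^\top\\ Y&\eta T\end{pmatrix}.
\]
The Schur complement of $\eta T$ in $M'$ is $M$. Therefore $\det M'=\det M$, and $M^{-1}$ is a principal submatrix of $(M')^{-1}$ when it exists. By \eqref{eq T}, the old entries outside row and column $w$ do not change, while
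\[
M'_{vw}=M_{vw}+\eta\epsilon_vh\quad(v\neq w),\qquad M'_{ww}=M_{ww}-2\eta h .
\]
The new entries in row $w$ are $h-1$ and $-1$. Outside row and column $w$, the new entries are $0$ on the diagonal and $\pm1$ off it. In particular $M'$ has Seidel type.

Suppose that $h\geq2$, that $|M_{vw}|<2h$ for all $v\neq w$, and that $|M_{ww}|\leq4h$. Choose $\eta$ so that $\eta M_{ww}\geq0$, and then choose $\epsilon_v$ so that $\eta\epsilon_vM_{vw}<0$. After the move, all off-diagonal entries of row $w$ have absolute value less than $h$, and $|M'_{ww}|\leq 2h$. Make such moves with $h=2^\ell,2^{\ell-1},\dots,2$. Row $w$ now has off-diagonal entries $\pm1$ and diagonal entry $0$ or $\pm4$. In the latter case one more move with $h=2$ makes the diagonal entry $0$ and leaves the others equal to $\pm1$.

Treat the last $k$ indices of the original matrix in this way, one after another. The block $S(G)$ is never changed, and after at most $k(\ell+1)$ moves we have a Seidel matrix. To reach order $n$, repeatedly make the same replacement with all columns of $Y$ equal to $\one$. By \eqref{eq T} this adds eight vertices and changes no old entry.
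\end{proof}

\begin{proof}[Proof of Theorem \ref{thm ext}(2)]
Add at most seven isolated vertices so that the Seidel matrix $S$ has order $m'\equiv n-1\pmod 8$. Since $4\mid m'$, the entries of $S\one$ are odd, and $\one^\top S\one\equiv m'(m'-1)\equiv0\pmod4$. Hence
\[
M=\begin{pmatrix}S&-S\one\\-\one^\top S&\one^\top S\one\end{pmatrix}
\]
has Seidel type. Its entries are $O(m^2)$ and $M\one=0$. Apply Lemma \ref{lem sim} with $k=1$.
\end{proof}

For other determinants we need a fact from reduction theory. It is classical in spirit, and we include a proof for completeness. Sign changes in the Gram--Schmidt norms are exploited in a similar way by Joux \cite{Joux}. By a \emph{lattice} we mean a free abelian group of finite rank with a real symmetric bilinear form $\langle\cdot,\cdot\rangle$. Its determinant is that of the Gram matrix of any basis.

\begin{lemma}\label{lem red}
For each $k\geq2$ there is a constant $c_k$ such that every indefinite lattice of rank $k$ and determinant $\Delta\neq0$ has a basis whose Gram matrix has all entries at most $c_k|\Delta|^{1/k}$ in absolute value.
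\end{lemma}

\begin{proof}
Rescale the form so that $|\Delta|=1$. We first claim that if $k=2$, then $Q(x)=\langle x,x\rangle$ takes a value in $[3/4,21/4]$ at some primitive vector. In suitable real coordinates $Q=X^2-Y^2$ and the lattice has covolume $1$. Minkowski's theorem for the square $|X|,|Y|\leq1$ gives a primitive $v$ with $|Q(v)|\leq1$. Complete it to a basis $v,w$. The polynomial $t\mapsto Q(w+tv)$ has discriminant $4$. So, after changing the sign of $v$ if necessary, it equals $2(t-t_0)+Q(v)(t-t_0)^2$ for some real $t_0$. An integer $t$ with $1/2\leq t-t_0<3/2$ proves the claim. The claim applies equally to $-Q$.

Now let $k$ be arbitrary. Choosing a primitive non-isotropic vector, projecting away from it and repeating, we find a basis $b_1,\dots,b_k$ whose Gram--Schmidt vectors $b_i^*$ have nonzero norms $\gamma_i=\langle b_i^*,b_i^*\rangle$. Both signs occur among the $\gamma_i$. The vector $x=(\log|\gamma_i|)_i$ lies in the hyperplane $\one^\perp$ of $\R^k$.

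Suppose that $\gamma_i\gamma_{i+1}<0$. Apply the claim to the projection of $\Z b_i+\Z b_{i+1}$ orthogonal to $b_1,\dots,b_{i-1}$. It gives a new basis of $\Z b_i+\Z b_{i+1}$ that swaps the signs of $\gamma_i$ and $\gamma_{i+1}$, preserves their product and the other $\gamma_j$, and replaces $|\gamma_i|$ by $\theta|\gamma_i\gamma_{i+1}|^{1/2}$ with $3/4\leq\theta\leq21/4$. Thus $x$ becomes $P_ix$ plus a vector of length at most $3$, where $P_i$ is the orthogonal projection that averages coordinates $i$ and $i+1$.

Use such swaps to put all the positive signs first. Then fix a sequence of at most $k^2$ swaps that moves all the negative signs to the front and then restores the pattern. Every $i<k$ occurs in this sequence, because the number of positive signs among the first $i$ places must change. Let $\Pi$ be the corresponding product of projections. If $\|\Pi x\|=\|x\|$, then every $P_i$ fixes $x$, so $x$ is constant. Hence $\Pi$ has norm at most $\rho$ on $\one^\perp$, for some $\rho<1$ that may be taken to depend only on $k$. Running the sequence once takes $x$ to a vector of length at most $\rho\|x\|+3k^2$. After enough repetitions, $\|x\|\leq1+3k^2/(1-\rho)$.

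Finally, subtract integer multiples of earlier basis vectors so that $b_i=b_i^*+\sum_{j<i}\mu_{ij}b_j^*$ with $|\mu_{ij}|\leq1/2$. The Gram entries are then at most $\sum_j|\gamma_j|$ in absolute value.
\end{proof}

For a prime $p$ let $\nu_p(G)$ be the nullity of $S(G)$ over $\F_p$, and put $\nu(G)=\max_p\nu_p(G)$. By the Smith normal form, $\nu(G)$ is the least number of generators of the cokernel of $S(G)$ over $\Z$. Since $S(G)\equiv J-I\pmod 2$, we have $\nu_2(G)=0$ if the order of $G$ is even, and $\nu_2(G)=1$ if it is odd. Adding a vertex changes each $\nu_p$ by at most $1$.

\begin{proposition}\label{prop main}
There is an absolute constant $C_0$ with the following property. Let $G$ be a graph of even order $m\geq2$ with $\nu(G)\leq6$, put $D=|\det S(G)|$, and let $n\geq m+C_0\log m$.
\begin{enumerate}
\item For every $n$-admissible $d$ with $|d|\leq D$, the graph $G$ has an extension $H$ of order $n$ with $\det S(H)=d$.
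\item The graph $G$ has an extension $H$ of order $n$ such that $S(H)$ is nonsingular and has an eigenvalue of absolute value at most $C_0/D$.
\end{enumerate}
\end{proposition}

\begin{proof}
A lattice $\Lambda$ is \emph{even} if its form is integral and $\langle x,x\rangle$ is always even. In that case $\langle x,x\rangle/2$ induces a quadratic form on $\Lambda/2\Lambda$. For a quadratic form $f$ over $\F_2$, define its \emph{sign} to be the sign ($+$, $-$ or $0$) of $\sum_x(-1)^{f(x)}$, and its \emph{radical} to be the kernel of the bilinear form $f(x+y)-f(x)-f(y)$. The sign is multiplicative under orthogonal sums. By Dickson's classification, $f$ is determined up to isometry by its dimension, the dimension of its radical, and its sign.

Let $\mathcal E_N$ be the form $\sum_{i<j}x_ix_j$ on $\F_2^N$. A basis of an even lattice $\Lambda$ of rank $N$ has a Gram matrix of Seidel type exactly when it identifies $\Lambda/2\Lambda$ with $\mathcal E_N$. The radical of $\mathcal E_N$ has dimension $0$ for even $N$ and $1$ for odd $N$. Moreover
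\[
\sum_{x}(-1)^{\mathcal E_N(x)}=\sum_{j=0}^N\binom Nj(-1)^{\binom j2}=2^{N/2}\Big(\cos\frac{\pi N}4+\sin\frac{\pi N}4\Big).
\]
So the sign of $\mathcal E_N$ is $+$ for $N\equiv0,1,2$, is $-$ for $N\equiv4,5,6$, and is $0$ for $N\equiv3,7\pmod8$.

\smallskip
\emph{Step 1: a lattice of determinant $d$.} Let $d$ be any $n$-admissible integer. We choose an even lattice $K$ of rank $\kappa\leq3$, with $\kappa\equiv n\pmod2$, by giving its Gram matrix.
\begin{itemize}
\item For even $n$ take $\left(\begin{smallmatrix}2&1\\1&2c\end{smallmatrix}\right)$, where $1-4c=(-1)^{n/2}d$. By admissibility, $c$ is an even integer if $n\equiv0,2$ and an odd integer if $n\equiv4,6\pmod8$. The form on $K/2K$ is $x_1^2+x_1x_2+cx_2^2$.
\item For $n\equiv1,3,7\pmod8$ take the $1\times1$ matrix with entry $(-1)^{(n-1)/2}d$. The form on $K/2K$ is $0$ if $n\equiv1\pmod 8$ and $x_1^2$ otherwise.
\item For $n\equiv5\pmod8$ take
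\[
\pm\begin{pmatrix}2&1&0\\1&2&2y\\0&2y&4z\end{pmatrix},
\]
whose determinant is $\pm4(3z-2y^2)$. Since $4\mid d$, we can choose the sign, $y\in\{0,1\}$ and $z\in\Z$ so that this equals $-d$. The form on $K/2K$ is $x_1^2+x_1x_2+x_2^2$.
\end{itemize}
In every case $\det K=(-1)^{(n-\kappa)/2}d$, and $K/2K$ has the same sign and the same radical dimension as $\mathcal E_n$. If $d=0$, then $K$ is the orthogonal sum of a rank one lattice with the zero form and a possibly trivial lattice of determinant $1$ or $3$.

Let $L$ be the even lattice with basis $v_1,\dots,v_m$ and Gram matrix $S(G)$. It is nondegenerate because $D$ is odd. Let $(t_+,t_-)$ be its signature. We use the following theorem of Nikulin \cite[Corollary 1.12.3]{Nik}: a nondegenerate even lattice $L$ of signature $(t_+,t_-)$ embeds primitively in an even unimodular lattice of signature $(l_+,l_-)$, provided that $l_+\equiv l_-\pmod8$, that $l_\pm\geq t_\pm$, and that $l_++l_--t_+-t_-$ exceeds the least number of generators of $L^*/L$. Here $L^*/L$ is the cokernel of $S(G)$, and \emph{primitively} means that the quotient is torsion-free. Since $\nu(G)\leq6$, we obtain such an embedding $L\subset\Lambda_0$ with $l_+=t_++7$ and $t_-+7\leq l_-\leq t_-+14$.

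Let $U$ be the hyperbolic plane, with Gram matrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Choose $j\in\{1,2,3,4\}$ so that the orthogonal sum
\[
\Lambda=\Lambda_0\oplus U^{\oplus j}\oplus K
\]
has rank $N\equiv n\pmod8$. Then $k=N-m\leq32$. The lattice $\Lambda_0\oplus U^{\oplus j}$ is even, unimodular and indefinite, so it is a sum of copies of $U$ and $\pm E_8$ \cite[Chapter V]{Serre}. Hence its determinant is $(-1)^{(N-\kappa)/2}$, and its form modulo $2$ has sign $+$ and trivial radical. It follows that $\det\Lambda=d$ and $\Lambda/2\Lambda\cong\mathcal E_N$.

\smallskip
\emph{Step 2: a basis modulo $2$.} By primitivity $L/2L\cong\mathcal E_m$ is a subspace of $\Lambda/2\Lambda$. As $m$ is even, it has trivial radical and nonzero sign. Therefore it splits off orthogonally from $\Lambda/2\Lambda$, just as the span of $e_1,\dots,e_m$ splits off from $\mathcal E_N$. The two orthogonal complements have the same dimension, radical dimension and sign, so they are isometric. This gives an isometry $\mathcal E_N\to\Lambda/2\Lambda$ taking $e_i$ to the class of $v_i$ for $i\leq m$. Let $\bar w_1,\dots,\bar w_k$ be the images of the remaining $e_i$.

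\smallskip
\emph{Step 3: a basis with small entries.} Now assume $|d|\leq D$. Below, \emph{bounded} means bounded in absolute value by an absolute constant. Let $\pi$ be the projection of $\Lambda\otimes\R$ onto the orthogonal complement of $L$, with kernel $L\otimes\R$. Then $\pi(\Lambda)\cong\Lambda/L$ is a lattice of rank $k$ and determinant $\pm d/D$. It is indefinite because $\pi(\Lambda_0)$ is. If $d\neq0$, Lemma \ref{lem red} gives a basis $u_1,\dots,u_k$ of $\pi(\Lambda)$ with bounded Gram matrix. If $d=0$, we reach the same conclusion by splitting off the null summand of $K$ and applying the lemma to the rest, whose determinant is nonzero and at most $3$ in absolute value.

The images of the $\bar w_i$ form a basis of $\pi(\Lambda)/2\pi(\Lambda)=\Lambda/(L+2\Lambda)$. The map $GL_k(\Z)\to GL_k(\F_2)$ is onto. So, after a change of basis taken from a fixed finite set, we may assume that $u_i$ reduces to the image of $\bar w_i$ for each $i$. The Gram matrix $W$ of $u_1,\dots,u_k$ is still bounded. Lift $u_i$ to a vector $w_i\in\Lambda$ in the class $\bar w_i$. Subtracting an element of $2L$, we can arrange that
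\[
w_i=u_i+\sum_{a=1}^m\mu_{ia}v_a,\qquad |\mu_{ia}|\leq1 .
\]
The vectors $v_1,\dots,v_m,w_1,\dots,w_k$ form a basis of $\Lambda$. Its Gram matrix $M$ has determinant $d$, has leading block $S(G)$, and has Seidel type by Step 2. Furthermore $|\langle w_i,v_a\rangle|\leq m$ and $|\langle w_i,w_{i'}\rangle|\leq m^2+|W_{ii'}|$. Lemma \ref{lem sim} applies with $k\leq32$ and $\ell=O(\log m)$, and proves (1).

\smallskip
\emph{Step 4: a small eigenvalue.} For (2), carry out Steps 1 and 2 with an $n$-admissible $d$ such that $1\leq|d|\leq4$. Write $\Lambda=\Lambda'\oplus U$ with $\Lambda_0\subset\Lambda'$, let $g,g'$ be the standard basis of $U$, and put $\Lambda_1=\Lambda'\oplus\Z(g-Dg')$. Then $|\det\Lambda_1|=2D|d|$, so $\pi(\Lambda_1)$ is indefinite with determinant $\pm2d$. By Lemma \ref{lem red} it has a basis $u_1,\dots,u_{k-1}$ with bounded Gram matrix.

We have $\Lambda=\Lambda_1+\Z g'$, and the component of $g'$ orthogonal to $\Lambda_1$ is $(g+Dg')/(2D)$, which has norm $1/(2D)$. So we can complete the basis of $\pi(\Lambda)$ by a vector
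\[
u_k=\frac{g+Dg'}{2D}+\sum_{i<k}\mu_iu_i,\qquad|\mu_i|\leq1/2 .
\]
The Gram matrix of $u_1,\dots,u_k$ is bounded, and the last diagonal entry of its inverse is $2D$. Continue as in the second paragraph of Step 3. Since the change of basis comes from a fixed finite set, the operator norm of $W^{-1}$ is at least $cD$ for an absolute constant $c>0$. Now $W$ is the Schur complement of $S(G)$ in $M$. Thus $W^{-1}$ is a principal submatrix of $M^{-1}$ and, by Lemma \ref{lem sim}, of $S(H)^{-1}$. Hence $\|S(H)^{-1}\|\geq cD$.
\end{proof}

It remains to control $\nu$ for random graphs. Regard $G_1,G_2,\dots$ as the initial induced subgraphs of one infinite random graph. We reveal one vertex at a time, following Costello, Tao and Vu \cite{CTV}, and use a Fourier estimate in the manner of Hal\'asz \cite{Hal}. The idea of watching only the primes that divide a nonzero minor appears in the work of Nguyen and Wood \cite{NW}. Nullities of random Seidel matrices modulo primes are also studied by Xiang \cite{Xiang}.

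\begin{lemma}\label{lem null}
For every $\epsilon>0$ there is an integer $R$ such that, for all sufficiently large $m$, with probability at least $1-\epsilon$ some $j\in[m,m+R]$ satisfies $\nu(G_j)\leq5$.
\end{lemma}

\begin{proof}
Let $j$ be large, and put $s=\lfloor\sqrt j\rfloor$ and $t=\lfloor j/3\rfloor$. Call $G_j$ \emph{spread} if every $s$ columns of $S(G_j)$ are linearly independent modulo every odd prime. We first show that
\begin{equation}\label{eq spread}
\P(G_j\text{ is not spread})\leq2^{-j/4}.
\end{equation}
Fix $s$ column indices. The rows with other indices, restricted to these columns, are independent uniform sign vectors. Over a field of characteristic different from $2$, such a vector lies in a given proper subspace with probability at most $1/2$. So $t$ of them fail to span with probability at most $\sum_{i<s}\binom ti2^{-(t-i)}\leq j^s2^{-t}$. If the first $t$ rows span over $\mathbb Q$, fix a nonzero $s\times s$ minor in them. It has absolute value at most $s^s$, and hence at most $j$ prime factors. Apply the same estimate to the next $t$ rows, modulo each odd one of these primes. A union bound over the choice of columns bounds the probability in \eqref{eq spread} by $j^{2s}(1+j)2^{-t}\leq2^{-j/4}$.

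Next condition on a spread $G_j$, and let $x\in\{\pm1\}^j$ be the column of the next vertex. Suppose $\nu_p(G_j)\geq5$. Then $p$ is odd. Fix a five-dimensional subspace $V$ of the kernel of $S(G_j)$ over $\F_p$. Every nonzero vector in $V$ has more than $s$ nonzero coordinates. So the coordinate functionals still span $V^*$ after any $s$ of them are removed, and we can greedily find $b=\lfloor s/5\rfloor$ disjoint sets of coordinates $B_1,\dots,B_b$, each a basis of $V^*$. By Fourier inversion and the inequality of arithmetic and geometric means,
\[
\begin{split}
\P(x\perp V)&=\frac1{p^5}\sum_{v\in V}\prod_{i=1}^j\cos\frac{2\pi v_i}p
\leq\frac1b\sum_{l=1}^b\frac1{p^5}\sum_{v\in V}\prod_{i\in B_l}\Big|\cos\frac{2\pi v_i}p\Big|^b\\
&=\bigg(\frac1p\sum_{|u|<p/2}\cos^b\frac{\pi u}p\bigg)^5
\leq\bigg(\frac1p+\int_\R e^{-b\pi^2z^2/2}\,dz\bigg)^5\leq\frac{16}{p^5}+\frac{16}{b^{5/2}}.
\end{split}
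\]
Since $\nu_2(G_j)\leq1$, some minor of $S(G_j)$ of order $j-1$ is nonzero. Every prime with $\nu_p(G_j)\geq5$ divides it, so there are at most $j\log_2j$ such primes. The sum of the bounds above over these primes is at most
\[
16\sum_{i\geq3}i^{-5}+O(j^{-1/4}\log j)<\frac1{10}
\]
for large $j$. If $x$ is not orthogonal to $V$, it lies outside the column space of $S(G_j)$ modulo $p$. The rank then grows by $2$, and $\nu_p$ falls by $1$. Primes with $\nu_p(G_j)\leq4$ have $\nu_p(G_{j+1})\leq5$. Hence, with conditional probability at least $9/10$,
\begin{equation}\label{eq drift}
\nu(G_{j+1})\leq\max(\nu(G_j)-1,5).
\end{equation}

Call the step from $G_j$ to $G_{j+1}$ \emph{bad} if $G_j$ is spread and \eqref{eq drift} fails. Put $j_0=\lfloor m/10\rfloor$. Among $r$ given consecutive steps starting at or after $j_0$, at least $r/3$ are bad with probability at most $2^r10^{-r/3}\leq0.93^r$. By \eqref{eq spread}, with probability $1-o(1)$ all $G_j$ with $j\geq j_0$ are spread.

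Suppose this holds and that $\nu(G_j)>5$ throughout $[m,m+R]$. Let $i$ be the last index in $[j_0,m)$ with $\nu(G_i)\leq5$, or let $i=j_0$ if there is none, and put $r=m+R-i$. Among the $r$ steps from $G_i$ to $G_{m+R}$, each bad step raises $\nu$ by at most $1$ and each other step lowers it by at least $1$. The total change is positive if $\nu(G_i)\leq5$, and otherwise is at least $-j_0\geq-r/9$. So at least $r/3$ of these steps are bad. The probability that the lemma's conclusion fails is therefore at most $\sum_{r\geq R}0.93^r+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm ext}(1)]
Fix $\epsilon>0$ and take $R$ from Lemma \ref{lem null}. Adding one more vertex if necessary, with probability at least $1-\epsilon$ there is an even $j\in[m,m+R+1]$ with $\nu(G_j)\leq6$. By \eqref{eq riz}, with probability $1-o(1)$ every $j$ in this interval has $|\det S(G_j)|\geq m^{\alpha m}$. For large $m$ we have $j+C_0\log j\leq m+2C_0\log m$. So Proposition \ref{prop main}(1), applied to $G_j$, supplies all the required extensions of $G_m$ whenever $C'\geq2C_0$. As $\epsilon$ is arbitrary, the result follows.
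\end{proof}

\begin{proof}[Proof of Theorem \ref{thm prob}]
Choose $\alpha'\in(\alpha,1/2)$ and put $m=n-\lceil C'\log n\rceil$. For large $n$ we have $n^{\alpha n}\leq m^{\alpha'm}$. By Theorem \ref{thm ext}(1), with probability at least $1/2$ the graph $G_m$ has extensions to $\{v_1,\dots,v_n\}$ realizing all $n$-admissible $d$ with $|d|\leq n^{\alpha n}$. Given $G_m$, any one such extension equals $G_n$ with probability at least $2^{-(n-m)n}$. Hence
\[
\P(\det S(G_n)=d)\geq2^{-1-n\lceil C'\log n\rceil}\geq n^{-Cn}.
\]
For the last assertion, take an $n$-admissible $d$ with $|d|\leq4$.
\end{proof}

Starting from a modified Paley graph in place of a random graph gives two further results. Recall that Hadamard's inequality bounds every Seidel determinant of order $n$ by $(n-1)^{n/2}$ in absolute value.

\begin{theorem}\label{thm range}
The following hold for all sufficiently large $n$.
\begin{enumerate}
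\item An integer $d$ with $|d|\leq n^{n/2}e^{-n/\log n}$ is the determinant of a Seidel matrix of order $n$ if and only if it is $n$-admissible.
\item The least absolute value of an eigenvalue of a nonsingular Seidel matrix of order $n$ lies between $n^{-(n-1)/2}$ and $n^{-n/2}e^{n/\log n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q>64$ be a prime with $q\equiv1\pmod4$, and let $\chi$ be the quadratic character modulo $q$. The symmetric circulant matrix $Q=(\chi(i-j))_{i,j\in\F_q}$ satisfies $Q\one=0$ and $Q^2=qI-J$. Let $E$ be twice the adjacency matrix of the cycle joining $i$ to $i\pm1$. As $\chi(\pm1)=1$, the matrix $S=Q-E$ is a Seidel matrix. Let $G$ be obtained from its graph by adding an isolated vertex, so that $G$ has even order $q+1$.

Suppose that $Sv=0$ and $\one^\top v=0$ modulo an odd prime $p$. Circulant matrices commute, so $0=(Q+E)Sv=(qI-E^2)v$. That is,
\[
4v_{i+2}=(q-8)v_i-4v_{i-2}\qquad\text{for all }i,
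\]
and $v$ is determined by four consecutive coordinates. Hence $S$ has nullity at most $5$ modulo $p$, and $\nu(G)\leq6$.

By the evaluation of the quadratic Gauss sum, the eigenvalues of $S$ are $-4$, with eigenvector $\one$, and
\[
\chi(a)\sqrt q\,(1-u_a),\qquad u_a=\frac{4\chi(a)\cos(2\pi a/q)}{\sqrt q},\qquad 1\leq a<q.
\]
The same evaluation gives $\sum_au_a=4$. Also $\sum_au_a^2\leq16$ and $|u_a|\leq1/2$, so $\prod_a(1-u_a)\geq\prod_ae^{-u_a-u_a^2}\geq e^{-20}$. Since $\det S(G)=-(\one^\top S^{-1}\one)\det S=(q/4)\det S$, we obtain
\[
D=|\det S(G)|\geq e^{-20}q^{(q+1)/2}.
\]

Take the largest such prime with $q+1+C_0\log(q+1)\leq n$. The prime number theorem in arithmetic progressions, with its classical error term, gives $n-q=O(n/\log^3n)$. Therefore $\log D\geq\frac n2\log n-O(n/\log^2n)$. Proposition \ref{prop main} now gives the sufficiency in (1) and the upper bound in (2). The necessity in (1) is the congruence from \cite{GKMS}. For the lower bound in (2), a nonsingular Seidel matrix has $\prod_i|\lambda_i|\geq1$ and $\sum_i\lambda_i^2=n(n-1)$. By the inequality of arithmetic and geometric means, any $n-1$ of the $|\lambda_i|$ have product at most $n^{(n-1)/2}$.
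\end{proof}

The proof of \eqref{eq riz} in \cite{Riz} relies on Vershynin's estimate \cite{Versh}, by which the least singular value is typically at least of order $n^{-1/2}$. Theorem \ref{thm range}(2) determines the worst nonsingular case. It is a Seidel counterpart of the theorem of Alon and Vu \cite{AV} that the inverse of a sign matrix can have entries of size $n^{n/2}e^{-O(n)}$.

We have not tried to optimize $C$ in Theorem \ref{thm prob}, and we have not proved an upper bound of the form $n^{-cn}$ for any individual value of $d$. It seems likely that the theorem holds for every $C>1/2$. That would require a new idea, since we prescribe every edge at each of the added vertices.

\end{document}
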